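# Stein Factors Are Equivalent to Wasserstein Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorham, Duncan, Vollmer and Mackey proved that an Itô diffusion with integrable Wasserstein decay and sufficiently smooth coefficients has uniformly bounded Stein factors. We turn this implication into an equivalence and remove smoothness from its hypotheses. For elliptic diffusions with noise of regular growth, and for underdamped Langevin diffusions, Lipschitz solvability of the Poisson equation forces exponential Wasserstein decay. For reversible diffusions with finite stationary variance, a first Stein factor $K$ yields every decay exponent below $1/K$, which is optimal. In the forward direction, Lipschitz coefficients suffice for dimension-free Frobenius and Zygmund bounds on the Hessian of the solution, provided that $\|\sigma\|_{op}\|\sigma^{-1}\|_{op}^2$ is bounded. The exponent $2$ in this condition is sharp. As an application, the near-linear Wasserstein bound for diffusion Stein discrepancies extends to nonsmooth diffusions.

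*Keywords:* Stein factors, Itô diffusion, Poisson equation, Wasserstein decay, Stein discrepancy.

## 1. Introduction

Let $P$ be a target distribution on $\mathbb R^d$ with finite mean and full support, and let $Q_n$ be a finite weighted sample meant to approximate it. Suppose that $P$ is invariant for an Itô diffusion with generator $\mathcal A$. If $\mathcal Au=h-\mathbb E_Ph$, then the error $\mathbb E_{Q_n}h-\mathbb E_Ph$ equals $\mathbb E_{Q_n}\mathcal Au$, which involves no integration under $P$. To exploit this identity one needs *Stein factors*, that is, uniform bounds on the derivatives of $u$.

Gorham, Duncan, Vollmer and Mackey [11, Thm. 5] derived such bounds from a coupling hypothesis. If the diffusion has an integrable Wasserstein decay rate, then $u$ is Lipschitz whenever $h$ is. If the diffusion is also elliptic, two bounded derivatives of the coefficients give a bounded Hessian, and three give a Hölder continuous Hessian. This leaves two questions. Can Stein factors exist without fast coupling? Are the extra derivatives needed?

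Our primary contribution answers the first question negatively for the standard classes of diffusions, in every dimension. A finite first Stein factor implies exponential Wasserstein decay, and in the reversible case it gives the best possible lower bound on the exponent. We know of no earlier converse of this kind for $d\ge2$.

Our second contribution addresses the other question. Under a mild restriction on the anisotropy of the noise, the Lipschitz continuity already required of an Itô diffusion gives all the Stein factors of [11]. The bounds hold in Frobenius norm, have universal constants, and include a logarithm-free endpoint estimate. An example shows that the restriction is sharp. Without it, a Lipschitz gradient for the diffusion coefficient suffices, so every diffusion treated in [11, Thm. 5] remains covered.

Section 2 states these results and their consequence for Stein discrepancies. Section 3 gives examples, and Section 4 discusses related work. The proofs are in the appendices.

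**Notation.** We write $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and set
$$\langle x\rangle=(1+|x|^2)^{1/2},\qquad \omega(t)=t\log(e+1/t),\qquad \bar h=h-\mathbb E_Ph .$$
As in [11], $M_0(g)=\sup_x\|g(x)\|_{op}$, and $M_k(g)$ is the Lipschitz constant of $\nabla^{k-1}g$ in operator norm. For $\iota\in(0,1)$, $M_{k-\iota}(g)$ is the $(1-\iota)$-Hölder constant of $\nabla^{k-1}g$. For matrix-valued $\sigma$, $F_1(\sigma)$ is the Lipschitz constant in Frobenius norm, and $F_2(\sigma)=\sup_{|e|=1}F_1(\nabla_e\sigma)$. The class $C_b^\infty$ consists of bounded smooth functions with all derivatives bounded.

## 2. Stein's method

### 2.1 Setting up the Poisson equation

An *Itô diffusion* solves
$$dZ_{t,x}=b(Z_{t,x})\,dt+\sigma(Z_{t,x})\,dW_t,\qquad Z_{0,x}=x,$$
with Lipschitz $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times m}$. Throughout,
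$$L=M_1(b),\qquad F=F_1(\sigma),\qquad a=\sigma\sigma^\top,$$
and $\sigma^{-1}=\sigma^\top a^{-1}$ when $a$ is invertible. The semigroup is $P_tf(x)=\mathbb Ef(Z_{t,x})$, and $\mathcal Af=\langle b,\nabla f\rangle+\frac12\langle a,\nabla^2f\rangle$. We always assume that $P$ is invariant.

A Lipschitz function $u$ *solves the Poisson equation* for a Lipschitz $h$ if
$$P_tu-u=\int_0^tP_s\bar h\,ds\qquad\text{for all }t\ge0. \tag{1}$$
For $u\in C^2$, Itô's formula shows that (1) is equivalent to $\mathcal Au=\bar h$.

**Definition 1** (Wasserstein decay rate [11]). A non-increasing integrable function $r$ is a *Wasserstein decay rate* if $W_1(\delta_xP_t,\delta_yP_t)\le r(t)|x-y|$ for all $x,y,t$. We put $s_r=\int_0^\infty r(t)\,dt$.

By Kantorovich duality, the inequality says that $M_1(P_tf)\le r(t)M_1(f)$ for all Lipschitz $f$.

### 2.2 Deriving Stein factors from Wasserstein decay

For the higher-order factors we assume that $a$ is invertible and that one of the following holds.

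- **(A)** $\kappa=\sup_x\|\sigma(x)\|_{op}\|\sigma^{-1}(x)\|_{op}^2<\infty$.
- **(B)** $M_0(\sigma^{-1})<\infty$ and $F_2(\sigma)<\infty$.

Neither condition constrains the drift. Condition (A) involves no derivatives and permits unbounded $\sigma$. The next theorem is proved in Appendix A.

**Theorem 2** (Stein factors for nonsmooth diffusions). *Suppose an Itô diffusion has Wasserstein decay rate $r$, and let $M_1(h)\le1$. Then $u_h=-\int_0^\infty P_t\bar h\,dt$ solves (1), and $M_1(u_h)\le s_r$.*

*(a) Under (A), let $\beta=\kappa\sqrt{L+F^2}$. Then $u_h\in C^2$ and, for a universal constant $C$ and all $x,z$,*
$$\|\nabla^2u_h(x)\|_F\le C\beta s_r, \tag{2}$$
$$\|\nabla^2u_h(x+z)-\nabla^2u_h(x)\|_F\le C\beta s_r\,\omega(\beta|z|), \tag{3}$$
$$\|\nabla^2u_h(x+z)-2\nabla^2u_h(x)+\nabla^2u_h(x-z)\|_F\le C\beta^2s_r|z|. \tag{4}$$

*(b) Under (B), $u_h\in C^2$ and, for $K_0$ depending only on $L,F,F_2(\sigma)$ and $M_0(\sigma^{-1})$,*
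$$M_2(u_h)\le K_0(1+s_r),\qquad \|\nabla^2u_h(x+z)-\nabla^2u_h(x)\|_{op}\le K_0(1+s_r)\,\omega(|z|).$$

*Remark.* The bound on $M_1(u_h)$ is from [11]. Since $\min(1,\omega(t))\le3t^{1-\iota}/\iota$, either part gives $M_{3-\iota}(u_h)=O(1/\iota)$. In [11, Thm. 5] this requires three derivatives of $b$, $\sigma$ and $h$. The Hessian need not be Lipschitz, even for a Gaussian target [19, Remark 2].

For uniformly elliptic diffusions, raising the exponent in (A) weakens the condition. Appendix B shows that no such weakening is possible.

**Proposition 3** (Sharpness of (A)). *For every $p>2$ there is an Itô diffusion on $\mathbb R^3$ with $b(x)=-x$, smooth $\sigma$, $a\succeq I$, Wasserstein decay rate $e^{-t/2}$, and*
$$\sup_x\|\sigma(x)\|_{op}\|\sigma^{-1}(x)\|_{op}^p<\infty,$$
*for which some smooth Lipschitz $h$ has $M_{3-\iota}(u_h)=\infty$ whenever $0<\iota<\frac{p-2}{p-1}$.*

### 2.3 Recovering Wasserstein decay from Stein factors

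The converse applies to two classes of Itô diffusions.

- **(C)** *Noise of regular growth.* For some $\theta\in[0,1]$ and $\Lambda\ge1$, we have $\Lambda^{-1}\langle x\rangle^{2\theta}I\preceq a(x)\preceq\Lambda\langle x\rangle^{2\theta}I$ for all $x$.
- **(D)** *Underdamped dynamics.* Here $Z=(Z',Z'')$, with $dZ'=Z''dt$ and $dZ''=b''(Z)\,dt+\sigma''dW$ for a constant invertible matrix $\sigma''$.

Note that (C) implies (A). No dissipativity is assumed. The next theorem is proved in Appendix C.

**Theorem 4** (Equivalence of Stein factors and Wasserstein decay). *Under (C) or (D), the following are equivalent.*

*(i) The Poisson equation has a Lipschitz solution for every Lipschitz $h$.*

*(ii) For some $K<\infty$, it has a solution with $M_1(u)\le KM_1(h)$ for every Lipschitz $h$.*

*(iii) The diffusion has a Wasserstein decay rate.*

*(iv) The diffusion has Wasserstein decay rate $C_\lambda e^{-\lambda t}$ for some $\lambda>0$ and $C_\lambda<\infty$.*

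*Under (C), each statement therefore implies (2)–(4). If the diffusion is reversible and $P$ has finite variance, then (ii) implies (iv) for every $\lambda\in(0,1/K)$.*

*Remark.* The threshold $1/K$ is optimal. For $b(x)=-x/K$ and $\sigma=I$, statement (ii) holds, and $W_1(\delta_xP_t,\delta_yP_t)=e^{-t/K}|x-y|$. Our prefactor $C_\lambda$ is not explicit.

The difficulty is that (ii) controls only $\int_0^\infty\nabla P_th\,dt$, in which different times may cancel. We show that, for a distant starting point, the Poisson solution for $h=-|\cdot|$ acts as an accurate clock along the path. This clock lets us build a test function whose contributions at different times add up.

### 2.4 Bounding the Wasserstein distance by the Stein discrepancy

For a skew-symmetric stream coefficient $c$, the diffusion Stein operator of [11] is $\mathcal Tg=2\langle b,g\rangle+\langle a+c,\nabla g\rangle$. It satisfies $\mathcal T(\frac12\nabla u)=\mathcal Au$. The classical diffusion Stein discrepancy is
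$$\mathcal S=\sup\{|\mathbb E_{Q_n}\mathcal Tg|:\ M_0(g),M_1(g),M_2(g)\le1\}.$$
Under (A) or (B), Theorem 2 supplies a constant $K_1\ge1$ such that, whenever $M_1(h)\le1$,
$$M_1(u_h),\,M_2(u_h)\le K_1,\qquad\|\nabla^2u_h(x+z)-\nabla^2u_h(x)\|_{op}\le K_1\omega(|z|).$$
Appendix D converts these bounds into the following estimate.

**Theorem 5** (Near-linear discrepancy bound). *Assume Wasserstein decay and either (A) or (B). With $\zeta=1+K_1(L+F^2+F\,\mathbb E_P\|\sigma\|_F)$,*
$$W_1(Q_n,P)\le2K_1\,\mathcal S\,\log\Big(e+\frac{2\zeta\sqrt d}{\min(\mathcal S,1)}\Big).$$

*Remark.* The near-linear bound of [11, Thm. 7] needs three derivatives of $b$ and $\sigma$ and a Lipschitz matrix $a+c$. It also carries a factor $\sqrt d$ outside the logarithm.

## 3. Examples

**Example 1** (Targets with Lipschitz score). Let $P$ have density $p$ with $\nabla\log p$ Lipschitz. Every Langevin diffusion with constant $c$ and constant invertible $a$ satisfies (C) with $\theta=0$, and the underdamped Langevin diffusion satisfies (D). Each therefore has a finite first Stein factor exactly when it has Wasserstein decay.

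For instance, the Huber regression posterior of [11, Ex. 2] has Wasserstein decay but a nondifferentiable drift. The bound available in [11] is of order $\mathcal S^{1/3}$. Theorem 5 gives order $\mathcal S\log(1/\mathcal S)$.

**Example 2** (Growing noise). The Riemannian diffusion used for Student's t regression in [11, Ex. 4] has $a(x)\asymp\langle x\rangle I$. Thus (C) holds with $\theta=1/2$, and Theorems 2, 4 and 5 apply without checking any second or third derivatives of the coefficients.

## 4. Connections and conclusions

Under (C), Wasserstein decay, the first Stein factor and the higher-order Stein factors all express the same property of a diffusion.

**Other Stein factor bounds.** Fang, Shao and Xu [10] obtained a log-Lipschitz Hessian in operator norm for constant noise and a uniformly dissipative $C^2$ drift, which may grow superlinearly. We borrow their resolvent representation of $u_h$. Erdogdu, Mackey and Shamir [9] extended [11] to fourth-order factors and pseudo-Lipschitz test functions, assuming smooth coefficients and Wasserstein decay. Ye and Zhang [21] give Hessian estimates for underdamped dynamics. For Gaussian targets, a Frobenius bound appears in [3] and Zygmund estimates appear in [2]. See [15] for a recent account of Stein discrepancies.

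**Schauder theory.** For bounded $a$, global Hölder estimates with dimension-dependent constants are due to Krylov and Priola [13]. Bertoldi and Lorenzi [1] treat smooth unbounded coefficients under a condition related to (A), which compares $\nabla a$ with the smallest eigenvalue of $a$. Xia, Xie and Zhang [20] allow singular coefficients, with bounds that depend on their local norms.

Our proof of Theorem 2(a) uses three known tools. These are the reflection coupling of Lindvall and Rogers [14] in its maximum principle form [18], the little Grothendieck inequality [17], and Lunardi's method of splitting a resolvent integral [16].

**Converse results.** On the line, Djellout and Wu [7] computed the Lipschitz norm of the Poisson operator. Cheng, Li and Wu [4] studied its relation to exponential $W_1$ convergence, also in one dimension. Our localization along a path is inspired by the Perron, Datko and Mather arguments for linear evolutions [5]. It leads to an inequality of Doeblin–Fortet type. The spectral gap argument at the end of Appendix C is standard.

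**Limitations.** We do not treat superlinear drifts, and we do not claim the converse outside (C) and (D).

## Appendix A. Proof of Theorem 2

We use the following standard facts in all appendices.

- **(S1)** Synchronous coupling gives $\|Z_{t,x}-Z_{t,y}\|_{L^2}\le e^{(L+F^2/2)t}|x-y|$.
- **(S2)** If coefficients converge locally uniformly with bounded Lipschitz constants, the solutions converge in $L^2$, locally uniformly in $(t,x)$.
- **(S3)** Let the coefficients be smooth with bounded derivatives, and let $|e|=1$. Then $V_t=\nabla_eZ_{t,x}$ solves $dV=\nabla_Vb(Z)\,dt+\nabla_V\sigma(Z)\,dW$, and its moments are bounded in terms of $L,F,t$. If $f$ has bounded first and second derivatives, $M_2(P_tf)$ is locally bounded in $t$ [11, App. C]. If $\sigma^{-1}$ is bounded, the Bismut–Elworthy–Li formula [8] holds for Lipschitz $f$:
$$\nabla_eP_tf(x)=\frac1t\,\mathbb E\Big[f(Z_{t,x})\int_0^t\langle\sigma^{-1}(Z_{s,x})V_s,dW_s\rangle\Big].$$

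### A.1 Solving the Poisson equation

Invariance gives $|P_t\bar h(x)|\le r(t)\int|x-z|\,P(dz)$, and $M_1(P_th)\le r(t)$. Hence $u_h$ is well defined, $M_1(u_h)\le s_r$, and (1) follows from Fubini's theorem.

Since $\mathbb EZ_{t,x}-\mathbb EZ_{t,y}\to0$, we also have $x-y=-\int_0^\infty(P_tb(x)-P_tb(y))\,dt$. Therefore
$$Ls_r\ge1. \tag{5}$$

### A.2 A priori estimates

In this subsection $b$, $\sigma$ and a positive function $\rho$ belong to $C_b^\infty$ and satisfy
$$M_1(b)\le L,\qquad F_1(\sigma),M_1(\rho)\le F,\qquad a\succeq\rho^2I,\qquad\|\sigma\|_{op}\le\kappa\rho^2. \tag{6}$$
In particular $\rho\ge1/\kappa$. Constants $C$ are universal.

The operator $\mathcal B=\rho^{-2}\mathcal A$ is uniformly elliptic with $C_b^\infty$ coefficients. For such an operator and any $\mu>0$, the map $\mu-\mathcal B$ is a bijection of $C_b^\infty$, and its inverse $\mathcal R_\mu$ satisfies $M_0(\mathcal R_\mu f)\le M_0(f)/\mu$ [12, Chs. 2 and 4]. Put $\mu_0=(224\beta)^2$.

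**Lemma 6** (Resolvent gradient estimate). *For $\mu\ge\mu_0$, we have $M_1(\mathcal R_\mu f)\le44\mu^{-1/2}M_0(f)$.*

*Proof.* Let $M_0(f)=1$, $v=\mathcal R_\mu f$ and $\delta=\mu^{-1/2}$. Then $|v|\le\delta^2$ and $|\mathcal Av|\le2\rho^2$. With $\varphi(\ell)=22(2\delta\ell-\ell^2)$, it suffices to show that $v(x)-v(y)\le\varphi(|x-y|)$ for $|x-y|\le\delta$.

If this fails, then for all small $\eta>0$ the function
$$v(x)-v(y)-\varphi(|x-y|)-\eta\langle x\rangle$$
attains a positive maximum over $\{|x-y|\le\delta\}$. At a maximizer, $\ell=|x-y|$ lies in $(0,\delta)$. Set
$$e=\frac{x-y}{\ell},\qquad n=\frac{\sigma^{-1}(y)e}{|\sigma^{-1}(y)e|},\qquad O=I-2nn^\top.$$
Then
$$D=\sigma(x)-\sigma(y)O=\sigma(x)-\sigma(y)+\frac{2en^\top}{|\sigma^{-1}(y)e|}.$$
Since $F\delta\le1/\kappa\le\rho(y)$, we have
$$\|(I-ee^\top)D\|_F\le F\ell,\qquad|D^\top e|\ge2\rho(y)-F\ell\ge\rho(y),\qquad\rho(x)\le2\rho(y).$$

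Consider the second-order operator on $\mathbb R^{2d}$ with drift $(b(x),b(y))$ and diffusion coefficient $\binom{\sigma(x)}{\sigma(y)O}$. Applied to $\varphi(|x-y|)$ at the maximizer, it gives
$$\varphi'\langle e,b(x)-b(y)\rangle+\frac{\varphi'}{2\ell}\|(I-ee^\top)D\|_F^2+\frac{\varphi''}2|D^\top e|^2\le44\delta^2(L+F^2)-22\rho(y)^2\le-11\rho(y)^2.$$
Applied to the maximized function it gives a nonpositive value. Hence
$$0\ge-2\rho(x)^2-2\rho(y)^2+11\rho(y)^2-\eta M_0(\mathcal A\langle\cdot\rangle)\ge\kappa^{-2}-\eta M_0(\mathcal A\langle\cdot\rangle).$$
This is false for small $\eta$. ∎

The next lemma is the little Grothendieck inequality [17], with its usual proof.

**Lemma 7** (From scalar to Frobenius bounds). *Let $T:C_b^\infty\to\mathbb R^d$ be linear with $|Tf|\le\tau M_0(f)$. For $\Phi\in C_b^\infty(\mathbb R^d;\mathbb R^d)$, the matrix $T\Phi$ with rows $T\Phi_i$ satisfies $\|T\Phi\|_F\le\sqrt{\pi/2}\,\tau M_0(\Phi)$.*

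*Proof.* Let $M_0(\Phi)=1$. By composing $\Phi$ with a fine partition of unity on the unit ball, we may approximate it uniformly by finite sums $\sum_jz_j\chi_j$ with $|z_j|\le1$, $0\le\chi_j\in C_b^\infty$ and $\sum_j\chi_j=1$. It suffices to treat such a sum.

Put $\xi_j=T\chi_j$. Testing $T$ on $\sum_j\pm\chi_j$ gives $\sum_j|\langle\xi_j,y\rangle|\le\tau|y|$ for all $y$. For $\|B\|_F=1$ and a standard normal vector $G$,
$$\langle B,T\Phi\rangle\le\sum_j|B\xi_j|=\sqrt{\pi/2}\;\mathbb E\sum_j|\langle\xi_j,B^\top G\rangle|\le\sqrt{\pi/2}\,\tau.\qquad∎$$

**Lemma 8** (Hessian estimates). *Let $v\in C_b^\infty$. Then $v$ satisfies (2)–(4) with $s_r$ replaced by $M_1(v)+M_1(\mathcal Av)/(L+F^2)$.*

*Proof.* **Differentiating the equation.** We have $\nabla\mathcal Av=\mathcal A\nabla v+E$, where
$$\langle E,e\rangle=\langle\nabla_eb,\nabla v\rangle+\langle\nabla_e\sigma,\nabla^2v\,\sigma\rangle.$$
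By (6), $\rho^{-2}|E|\le L\kappa^2|\nabla v|+F\kappa\|\nabla^2v\|_F$.

Fix $\mu\ge\mu_0$ and put $\Phi=(\mu-\mathcal B)\nabla v$, so that $\nabla v=\mathcal R_\mu\Phi$. Lemmas 6 and 7 give
$$\rho^{-2}|E|\le\big(L\kappa^2/\mu+56F\kappa/\sqrt\mu\big)M_0(\Phi)\le\tfrac12M_0(\Phi).$$
Since $\Phi=\mu\nabla v-\rho^{-2}\nabla\mathcal Av+\rho^{-2}E$, every $v\in C_b^\infty$ satisfies
$$\nabla v=\mathcal R_\mu\Phi,\qquad M_0(\Phi)\le2M_0(\mu\nabla v-\rho^{-2}\nabla\mathcal Av). \tag{7}$$

**Scalar estimates.** Let $M_0(f)\le1$, $g=\mathcal R_\mu f$ and $w=\mathcal R_\mu g$. From $\mathcal Aw=\rho^2(\mu w-g)$ we obtain
$$|\mu\nabla w-\rho^{-2}\nabla\mathcal Aw|=|\nabla g-2(\mu w-g)\nabla\log\rho|\le44\mu^{-1/2}+4F\kappa/\mu.$$
Thus (7), applied to $w$, gives
$$\nabla\mathcal R_\mu^2f=\mathcal R_\mu\Phi_\mu,\qquad M_0(\Phi_\mu)\le C\mu^{-1/2}. \tag{8}$$
In particular $M_1(\mathcal R_\mu^2f)\le C\mu^{-3/2}$ and $M_2(\mathcal R_\mu^2f)\le C\mu^{-1}$.

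The resolvent identity gives $\mathcal R_\nu f=\int_\nu^\infty\mathcal R_\mu^2f\,d\mu$. Hence, for $\nu\ge\mu_0$,
$$|\nabla\mathcal R_\nu f(x+z)-\nabla\mathcal R_\nu f(x)|\le C\int_\nu^\infty\min\Big(\mu^{-3/2},\frac{|z|}\mu\Big)d\mu\le C\min\Big(\frac{\omega(\beta|z|)}\beta,\frac{|z|^{1/2}}{\nu^{1/4}}\Big). \tag{9}$$
By (8) and (9), $\nabla^2\mathcal R_\mu^2f$ is $\frac12$-Hölder with constant $C\mu^{-3/4}$. The second difference of $\nabla\mathcal R_{\mu_0}f$ with increment $z$ is therefore at most
$$C\int_0^\infty\min\big(\mu^{-3/2},|z|^{3/2}\mu^{-3/4}\big)\,d\mu\le C|z|. \tag{10}$$

**Frobenius estimates.** By (7), $\nabla v=\mathcal R_{\mu_0}\Phi$ with $M_0(\Phi)\le C(\beta^2M_1(v)+\kappa^2M_1(\mathcal Av))$. Apply Lemma 7 to the map $f\mapsto\nabla\mathcal R_{\mu_0}f(x)$ and to its first and second differences. Their norms are bounded by Lemma 6, (9) and (10), respectively. ∎

### A.3 Proof of part (a)

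The function $\rho=1/\|\sigma^{-1}\|_{op}$ is the smallest singular value of $\sigma$. It is $F$-Lipschitz and at least $1/\kappa$.

For any Lipschitz $g$, let $g_n$ be obtained by composing $g$ with the projection onto the ball of radius $n$ and then mollifying at radius $1/n$. For large $n$, the triple $(b_n,\sigma_n,\rho_n-2F/n)$ satisfies (6) with $2\kappa$ in place of $\kappa$. Let $\mathcal A_n$ and $P^n_t$ be its generator and semigroup.

Put $\gamma=2(L+F^2)$ and $f=\gamma u_h-\bar h$. By (1) and (5),
$$u_h=\int_0^\infty e^{-\gamma t}P_tf\,dt,\qquad M_1(f)\le2\gamma s_r.$$
The function $v_n=\int_0^\infty e^{-\gamma t}P_t^nf_n\,dt$ is the $C_b^\infty$ solution of $\gamma v_n-\mathcal A_nv_n=f_n$. By (S1), $M_1(v_n)\le4s_r$, and hence $M_1(\mathcal A_nv_n)\le6\gamma s_r$. Lemma 8 shows that each $v_n$ obeys (2)–(4).

We have $\mathcal A_n|x|^2\le\frac32\gamma|x|^2+\text{const}$, uniformly in $n$. So $|P_t^nf_n(x)|\le C_xe^{3\gamma t/4}$, and (S2) and dominated convergence give $v_n\to u_h$ pointwise. By Arzelà–Ascoli the convergence holds locally in $C^2$, and the bounds pass to the limit. ∎

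### A.4 Proof of part (b)

Here $C$ depends only on the four quantities in the statement, and $t\le1$. We first mollify the coefficients. By (S1) and (S3), scalar or vector-valued $w$ satisfy
$$M_1(P_tw)\le C\min\big(M_1(w),t^{-1/2}M_0(w)\big). \tag{11}$$

**Commuting gradient and semigroup.** For $|e|=1$, let $N_{t,x}=\int_0^t\nabla_e\sigma(Z_{s,x})\,dW_s$. The Itô isometry gives $\|V_t-e\|_{L^2}\le C\sqrt t$, and then
$$\|V_t-e-N_{t,x}\|_{L^2}\le Ct,\qquad\|N_{t,x}\|_{L^2}\le C\sqrt t,\qquad\|N_{t,x}-N_{t,y}\|_{L^2}\le C\sqrt t\,|x-y|.$$
Let $f$ be smooth with bounded derivatives. Splitting $V_t=e+(V_t-e-N_{t,x})+N_{t,x}$ in $\nabla_eP_tf=\mathbb E\langle\nabla f(Z_{t,x}),V_t\rangle$ yields
$$\nabla P_tf=P_t\nabla f+A_tf+B_tf,$$
where
$$M_0(A_tf)\le CtM_1(f),\quad M_0(B_tf)\le C\sqrt tM_1(f),\quad M_1(B_tf)\le C\sqrt t\,(M_1(f)+M_2(f)).$$

Let $M_1(f)\le1$, $f_t=P_tf$ and $t_k=2^{-k}t$ for $k\ge1$. The fields $P_{t_k}\nabla f_{t-t_k}$ converge uniformly to $\nabla f_t$. Telescoping gives $\nabla f_t=\sum_{k\ge1}w_k$, where
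$$w_1=P_{t/2}\nabla f_{t/2},\qquad w_k=P_{t_k}(A_{t_k}+B_{t_k})f_{t-2t_k}\quad(k\ge2).$$

**Boundedness of the Hessian.** For $t_*\le1$, the quantity $H=\sup_{t\le t_*}\sqrt t\,M_2(f_t)$ is finite by (S3). For $t\le t_*$, (11) gives
$$M_1(w_1)\le Ct^{-1/2},\qquad M_1(w_k)\le C\sqrt{t_k}\,(1+Ht^{-1/2})\quad(k\ge2).$$
Summing, $H\le C+C\sqrt{t_*}\,H$. We fix $t_*$ small enough that $H\le C$. By approximation and (11),
$$M_2(P_tw)\le C\min\big(t^{-1/2}M_1(w),t^{-1}M_0(w)\big),\qquad t\le t_*. \tag{12}$$

**Continuity of the Hessian.** By (12), $M_2(w_1)\le C/t$ and $M_2(w_k)\le Ct^{-1/2}$ for $k\ge2$. Also $M_1(w_k)\le C2^{-k/2}t^{-1/2}$. Since $\sum_k\min(2^{-k/2},|z|)\le C\omega(|z|)$,
$$\|\nabla^2f_t(x+z)-\nabla^2f_t(x)\|_{op}\le C\min(t^{-1/2},|z|/t)+Ct^{-1/2}\omega(|z|). \tag{13}$$
By (S2) and Arzelà–Ascoli, (12) and (13) hold for the original coefficients and every 1-Lipschitz $f$. The right side of (13) has integral at most $C\omega(|z|)$ over $(0,t_*)$. The identity $u_h=P_{t_*}u_h-\int_0^{t_*}P_t\bar h\,dt$ completes the proof. ∎

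## Appendix B. Proof of Proposition 3

We place short bursts of anisotropic noise far from the origin, where the drift crosses them quickly. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $\chi^p$ smooth. Constants $C$ do not depend on the parameters $\delta\in(0,1)$, $N$ and $R$ below.

**One burst.** For large $N$, let $s=N^{1/p}$, $\epsilon=s/N$ and $\chi_N(t)=\chi(N^2t)$. Define
$$\varphi(t,z)=\frac{\delta\epsilon}N\chi(2N^2t)\sin\frac z\epsilon,\qquad D=2\varphi_t+(e^{2t}+s^2\chi_N)(\varphi_{zz}+\varphi_z^2),$$
$$H(t,y,z)=\exp\Big(\varphi+\frac{N^2}2\int_{-\infty}^t\chi_N^p\Big)\cos y.$$
Direct differentiation gives
$$H_t+\tfrac12(e^{2t}+N^2\chi_N^p+D)H_{yy}+\tfrac12(e^{2t}+s^2\chi_N)H_{zz}=-\tfrac12e^{2t}H. \tag{14}$$
Moreover $|H|,|H_y|,|H_z|\le C$, $|D|\le C\delta s$ and $|D_z|\le C\delta N$. Wherever $D\ne0$ we have $\chi_N=1$.

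**Placing the burst.** On the slab $R/e\le x_1\le eR$, use the coordinates $t=\log(R/x_1)$, $y=e^tx_2$ and $z=e^tx_3$. Then
$$-\langle x,\nabla\rangle=\partial_t,\quad\partial_{x_2}=e^t\partial_y,\quad\partial_{x_3}=e^t\partial_z,\quad\partial_{x_1}=-x_1^{-1}(\partial_t+y\partial_y+z\partial_z).$$
Let $\sigma=a^{1/2}$, where $a$ is diagonal with
$$a_{11}=a_{33}=1+e^{-2t}s^2\chi_N,\qquad a_{22}=1+e^{-2t}\Big(N^2\chi_N^p+D\,\chi\big(\tfrac z{2\sqrt R}\big)\Big).$$
For large $N$ we have $a\succeq I$ and $a_{22}\asymp a_{33}^p$. Hence $\|\sigma\|_{op}\|\sigma^{-1}\|_{op}^p\le C$.

Put $\xi=\chi(y/\sqrt R)\chi(z/\sqrt R)$ and $u=\chi(t)\xi H$. Fix $N$ and let $R\to\infty$. Each $x_1$-derivative of $u$ or $\sigma$, and each derivative falling on a cutoff at scale $\sqrt R$, contributes a factor $O(R^{-1/2})$. Since $a_{22}\asymp N^2$ where $D\ne0$, we obtain $F_1(\sigma)\le C\delta+o(1)$. By (14),
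$$\mathcal Au=\xi\,\big(\chi'(t)-\tfrac12e^{2t}\chi(t)\big)H+o(1)\qquad\text{in }C^1(\mathbb R^3).$$
Thus, for a fixed small $\delta$ and all sufficiently large $R$,
$$F_1(\sigma)\le1,\qquad M_1(u)\le C,\qquad M_1(\mathcal Au)\le C.$$

At the two points $(R,0,\pm\pi\epsilon/2)$ we have $\partial_{x_3}^2u=\mp\delta H/s$ and $H\ge\frac12$. Therefore
$$M_{3-\iota}(u)\ge\delta s^{-1}(\pi\epsilon)^{\iota-1}\ge\frac\delta\pi N^{((1-\iota)(p-1)-1)/p}.$$
The exponent is positive exactly when $\iota<(p-2)/(p-1)$.

**Combining the bursts.** Take $N_j\to\infty$, and choose $R_j$ so large that the estimates above hold and the slabs are disjoint. Set $\sigma=I$ off the slabs, $u=\sum_ju_j$ and $h=\mathcal Au$. Both $u$ and $h$ are smooth and Lipschitz.

Since $F_1(\sigma)\le1$ and $b(x)=-x$, synchronous coupling gives the decay rate $e^{-t/2}$. Hence there is an invariant law with finite mean, and by ellipticity it has a smooth positive density. Itô's formula and invariance give $\mathbb E_Ph=0$ and $u_h=u-\mathbb E_Pu$. The claim follows. ∎

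## Appendix C. Proof of Theorem 4

The implications (iv)⇒(iii) and (ii)⇒(i) are immediate, and Theorem 2 gives (iii)⇒(ii). It remains to prove (i)⇒(ii)⇒(iv) and the claim about the exponent.

Set $\theta=0$ under (D). Constants may now depend on the diffusion. We write
$$|\nabla g|(x)=\limsup_{y\to x}\frac{|g(y)-g(x)|}{|y-x|}$$
for the slope of $g$. For locally Lipschitz $g$, its supremum is $M_1(g)$.

### C.1 Local estimates and mixing

For every real $k$ we have $|\mathcal A\langle\cdot\rangle^k|\le C_k\langle\cdot\rangle^k$. Hence $\mathbb E\langle Z_{t,x}\rangle^k\asymp\langle x\rangle^k$ on bounded time intervals. For Lipschitz $g$ and $\tau,\epsilon>0$, we claim that
$$\|g(Z_{t,x})-P_tg(x)\|_{L^4}\le C_\tau\langle x\rangle^\theta M_1(g),\qquad t\le\tau, \tag{15}$$
$$|P_sg-g|(x)\le C(s\langle x\rangle+\sqrt s\langle x\rangle^\theta)M_1(g),\qquad s\le1, \tag{16}$$
$$\langle x\rangle^{\theta}|\nabla P_tg|(x)\le C_\epsilon\|P_{t-\epsilon}g(Z_{\epsilon,x})\|_{L^2}\le C_\epsilon\|g(Z_{t,x})\|_{L^2},\qquad t\ge\epsilon. \tag{17}$$

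For (15), compare $Z_{t,x}$ with the solution of $\dot z=b(z)$, using the Burkholder and Grönwall inequalities. Estimate (16) follows directly from the stochastic differential equation. By the Markov property and Jensen's inequality, it suffices to prove (17) at $t=\epsilon$.

Under (C), mollify the coefficients and apply (S3). The moment bounds give $\mathbb E|\sigma^{-1}(Z_{s,x})V_s|^2\le C_\epsilon\langle x\rangle^{-2\theta}$ for $s\le\epsilon$, so Cauchy–Schwarz yields (17). Its right side converges locally uniformly by (S2), so the bound passes to the limit.

Under (D), let $\xi$ be the cubic with $(\xi,\dot\xi)(0)=y-x$ and $(\xi,\dot\xi)(\epsilon)=0$. The process $Z_{\cdot,x}+(\xi,\dot\xi)$ solves the equation started from $y$, with an extra velocity drift bounded by $C_\epsilon|x-y|$. By Girsanov's theorem,
$$P_\epsilon g(y)=\mathbb E[D\,g(Z_{\epsilon,x})],\qquad D>0,\quad\mathbb ED=1,\quad\mathbb ED^2\le e^{C_\epsilon|x-y|^2}.$$
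Cauchy–Schwarz again gives (17).

The laws $\delta_xP_1$ are mutually equivalent. Under (D) this was just shown, and under (C) they have positive densities by local uniform ellipticity. Doob's theorem [6, Thm. 4.2.1] states that mutual equivalence and the existence of an invariant law $P$ imply $\delta_xP_t(\Gamma)\to P(\Gamma)$ for every $x$ and Borel set $\Gamma$. Now $P_t$ contracts $L^1(P)$, and the centered 1-Lipschitz functions form a compact subset of $L^1(P)$. Therefore
$$\alpha(t):=\sup_{M_1(f)\le1}\|P_t\bar f\|_{L^1(P)}\longrightarrow0. \tag{18}$$

In particular, solutions of (1) are unique up to constants. Under (i), the map $h\mapsto u$ is thus a linear operator on the Banach space of Lipschitz functions modulo constants. Its graph is closed by (1), so (ii) holds. From now on we assume (ii).

### C.2 A Lyapunov function

Let $U$ solve the Poisson equation for $h=-|\cdot|$, with $M_1(U)\le K$, and let $m_0=\int|z|\,P(dz)$. By (1), $U(Z_t)$ is a continuous square-integrable martingale plus the drift $\int_0^t(m_0-|Z_s|)\,ds$. Since $U$ is $K$-Lipschitz, its quadratic variation grows at rate at most $K^2\|\sigma(Z_t)\|_F^2$.

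We first show that $U$ is bounded below. Let $\ell$ be its minimum on $\{|x|\le m_0+1\}$. Choose a convex Lipschitz $\Psi\in C^2$ with $\Psi'<0$ on $(-\infty,\ell)$ and $\Psi'=0$ on $[\ell,\infty)$. Itô's formula gives
$$P_1\Psi(U)-\Psi(U)\ge\int_0^1P_s|\Psi'(U)|\,ds.$$
Integrating under $P$ shows that $\Psi'(U)=0$ almost everywhere. Since $P$ has full support, $U\ge\ell$.

Add a constant so that $U\ge1$. Then (1) gives $U(x)\ge\int_0^1\mathbb E|Z_{s,x}|\,ds-m_0$, so $U\asymp\langle\cdot\rangle$. Also $|x|\ge(U(x)-U(0))/K$, which gives $\partial_tP_tU\le C-P_tU/K$. Hence
$$\mathbb E\langle Z_{t,x}\rangle\le C(1+e^{-t/K}\langle x\rangle)\qquad\text{for all }t\ge0. \tag{19}$$

### C.3 Contraction far from the origin

**Lemma 9** (Distant contraction). *For every $\lambda\in(0,1/K)$ there are $T\ge1$ and $R_0$ such that $|\nabla P_Tf|(x)\le e^{-\lambda T}M_1(f)$ for all Lipschitz $f$ and all $|x|\ge R_0$.*

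*Proof.* Let $M_1(f)\le1$ and $f_t=P_tf$. If $\theta=1$, then (17) and (19), applied to $f-f(0)$, give $|\nabla f_T|(x)\le C(\langle x\rangle^{-1}+e^{-T/K})$ for $T\ge1$. This suffices, so assume $\theta<1$.

Since $1/\lambda>K$, we may fix $\epsilon\in(0,1)$, $\tau>3$ and a Lipschitz function $\psi$ supported in $[2\epsilon,\tau-1]$ such that
$$0\le\psi(t)\le e^{-\lambda t},\qquad J:=\int\psi>K.$$
For integers $j\ge0$ define
$$N_j=\limsup_{|x|\to\infty}\ \sup_{M_1(f)\le1}\ \sup_{j\tau\le T\le(j+1)\tau}e^{\lambda T}|\nabla f_T|(x).$$
These numbers are finite by (S1). We will show that
$$JN_j\le K\max(N_{j-1},N_j)+Ce^{-(1/K-\lambda)j\tau},\qquad j\ge1. \tag{20}$$
As $J>K$, this forces $N_j\to0$, which proves the lemma.

Fix $j\ge1$, $T\in[j\tau,(j+1)\tau]$, $f$, and a point $x$ with $R=|x|$ large. Write
$$Z_t=Z_{t,x},\qquad\varrho=R^\theta,\qquad\delta=\varrho/R,\qquad\eta=e^{-T/K}.$$
Below, $C$ is independent of $j,T,f$ and $x$. The symbol $o(1)$ refers to $R\to\infty$ with $j$ fixed, uniformly in $T$, $f$ and the direction of $x$.

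**The clock.** Let $\vartheta(t)=P_tU(x)$. On $[0,\tau]$ we have $\vartheta\asymp R$ and $-\vartheta'(t)=\mathbb E|Z_t|-m_0\asymp R$. Define
$$\hat t(z)=\vartheta^{-1}(U(z)),$$
with $\hat t=0$ where $U\ge\vartheta(0)$ and $\hat t=\tau$ where $U\le\vartheta(\tau)$. Then $\hat t$ is a $C/R$-Lipschitz function of $U$, and $|z|\asymp R$ wherever $0<\hat t(z)<\tau$. By (15),
$$\|\hat t(Z_t)-t\|_{L^2}\le C\delta,\qquad t\le\tau. \tag{21}$$

**Regularity in time.** Let $|z|\le CR$, $t\ge T-\tau$ and $0\le s\le\delta$. By (16), (19) and Jensen's inequality, for large $R$,
$$|f_{t+s}-f_t|(z)\le P_t|P_sf-f|(z)\le C\big(\delta+\delta\eta R+\sqrt\delta\,\varrho\big)\le C\eta\varrho. \tag{22}$$

**The test function.** Let $[\,\cdot\,]$ denote truncation to the interval $[-\varrho\log R,\varrho\log R]$. Put
$$g(z)=\frac1\delta\int_0^\delta f_{T-\hat t(z)+s}(z)\,ds-f_T(x),\qquad h(z)=\psi(\hat t(z))\,[g(z)].$$
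The slope of $h$ vanishes unless $2\epsilon\le\hat t(z)\le\tau-1$. At such points it has three contributions.

- Varying $\psi(\hat t)$ contributes at most $C\delta\log R=o(1)$.
- Varying the time index in $g$ contributes at most $(C\eta\varrho/\delta)(C/R)\le C\eta$, by (22).
- Varying the spatial argument in $g$ contributes at most $\psi(\hat t)e^{-\lambda(T-\hat t)}(\max(N_{j-1},N_j)+o(1))$. Indeed, $|z|\asymp R$ and the time indices lie in $[T-\tau,T]$.

Consequently,
$$M_1(h)\le e^{-\lambda T}\max(N_{j-1},N_j)+C\eta+o(1). \tag{23}$$

**Using the Stein factor.** Define $e_t=h-\psi(t)(f_{T-t}-f_T(x))$ for $t\le\tau$, and $e_t=h$ for $t>\tau$. Let $u$ solve the Poisson equation for $h$. Let $v$ solve it for $u$, with $v(0)=0$. For $t'\ge\tau$, equation (1) reads
$$P_{t'}u-u=Jf_T+\int_0^{t'}P_te_t\,dt+\text{const}.$$
Average over $t'\in[t_1,2t_1]$, where $t_1=K\log R$. Up to a constant, the average of $P_{t'}u$ is $(P_{2t_1}v-P_{t_1}v)/t_1$. Taking slopes at $x$ and using Fatou's lemma gives
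$$J|\nabla f_T|(x)\le KM_1(h)+\frac{|\nabla P_{t_1}v|(x)+|\nabla P_{2t_1}v|(x)}{t_1}+\int_0^{2t_1}|\nabla P_te_t|(x)\,dt. \tag{24}$$

For $t\ge t_1$, (19) gives $|P_{t-\epsilon}v|(z)\le CM_1(h)(1+\langle z\rangle/R)$. By (17), the middle term of (24) is $o(1)$. We split the integral into three ranges.

**Times $t<\epsilon$.** Here $e_t=h$, which vanishes outside the closed set $\{\hat t\ge2\epsilon\}$. By (21), $Z_t$ lies in this set with probability $O(\delta^2)$. Synchronous coupling, Cauchy–Schwarz and the portmanteau theorem give $|\nabla P_th|(x)\le C\delta M_1(h)=o(1)$.

**Times $\epsilon\le t\le\tau$.** Let $Y=f_{T-t}(Z_t)-f_T(x)$. By (15) and (S1), $\|Y\|_{L^4}\le C_j\varrho$, with $C_j$ depending on $j$. Evaluating $\hat t$ and $g$ at $Z_t$, we have
$$e_t(Z_t)=\psi(\hat t)([g]-[Y])+(\psi(\hat t)-\psi(t))[Y]+\psi(t)([Y]-Y).$$
Iterating (22) bounds the first term by $C\eta\varrho(1+|\hat t-t|/\delta)$. Its $L^2$ norm is thus at most $C\eta\varrho$, by (21). The second term has norm at most $C\delta\varrho\log R$. The third has norm at most $\|Y\|_{L^4}^2/(\varrho\log R)$. Both are $o(1)\varrho$, so (17) gives
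$$|\nabla P_te_t|(x)\le C\eta+o(1).$$

**Times $t>\tau$.** Choose a convex $\Psi\in C^2$ that vanishes below $\vartheta(\tau)$, is affine above $\vartheta(\tau-1)$, and satisfies
$$0\le\Psi'\le1,\qquad\Psi''\le C/R,\qquad\Psi(\vartheta(\tau-1))\ge R/C.$$
The drift of $U(Z_t)$ is negative where $\Psi'(U)>0$. Its quadratic variation rate is at most $C\varrho^2$ where $\Psi''(U)>0$. By (15) at time $\tau$ and Itô's formula,
$$\mathbb E\Psi(U(Z_t))\le C\varrho+Ct\varrho^2/R\le Ct\varrho.$$
Since $h$ vanishes unless $U\ge\vartheta(\tau-1)$, Markov's inequality gives $\mathbb P(h(Z_t)\ne0)\le Ct\delta$. By (17), $|\nabla P_th|(x)\le C\sqrt{t\delta}\,\log R$. The integral of this bound up to $2t_1$ is $o(1)$, because $\delta=R^{\theta-1}$.

Insert these estimates and (23) into (24), multiply by $e^{\lambda T}$, and let $R\to\infty$. This proves (20). ∎

### C.4 Global decay

Take $\lambda,T,R_0$ from Lemma 9. We claim that, for all Lipschitz $f$,
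$$M_1(P_Tf)\le e^{-\lambda T}M_1(f)+C\|\bar f\|_{L^1(P)}. \tag{25}$$
Otherwise there are centered functions $f_k$ with $M_1(f_k)=1$, and points $|x_k|\le R_0$, such that
$$|\nabla P_Tf_k|(x_k)>e^{-\lambda T}+k\|f_k\|_{L^1(P)}.$$
The left side is bounded by (S1), so $f_k\to0$ in $L^1(P)$. By full support, $f_k\to0$ locally uniformly. Since $|f_k|\le C\langle\cdot\rangle$ and the fourth moments of $Z_{T,x_k}$ are bounded, $\|f_k(Z_{T,x_k})\|_{L^2}\to0$. This contradicts (17).

Let $n(t)=\sup_{M_1(f)\le1}M_1(P_tf)$. This function is locally bounded and submultiplicative. By (25),
$$n(t+T)\le e^{-\lambda T}n(t)+C\alpha(t). \tag{26}$$
Thus $n(t)\to0$ by (18), and submultiplicativity makes the decay exponential. This proves (iv).

Finally, suppose that the diffusion is reversible and $P$ has finite variance. Then $\mathcal A$ is self-adjoint on $L^2(P)$, and Lipschitz solutions of (1) lie in its domain. Iterating (ii), we can write a centered 1-Lipschitz $f$ as $\mathcal A^ku_k$, with $\|u_k\|_{L^2(P)}\le CK^k$.

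For $\mu<1/K$, the spectral projection of $f$ onto $\{-\mathcal A\le\mu\}$ has norm at most $C(\mu K)^k$ for every $k$, and so vanishes. Hence $\alpha(t)\le Ce^{-t/K}$. Iterating (26) now gives $n(t)\le C_\lambda e^{-\lambda t}$. ∎

## Appendix D. Proof of Theorem 5

As in [11], we smooth the solution by Gaussian convolution. Fix $h$ with $M_1(h)\le1$ and $\epsilon\in(0,1]$. Let $s=\epsilon/\sqrt d$ and $v(x)=\mathbb Eu_h(x+sG)$, where $G$ is standard normal. Clearly $M_1(v),M_2(v)\le K_1$.

For $|e|=1$, put $G_e=\langle G,e\rangle$. Since $G-G_ee$ is independent of $G_e$, Gaussian integration by parts gives
$$\nabla_e\nabla^2v(x)=s^{-1}\,\mathbb E\big[G_e\big(\nabla^2u_h(x+sG)-\nabla^2u_h(x+sG-sG_ee)\big)\big].$$
Jensen's inequality under the weight $G_e^2$ then yields
$$M_3(v)\le K_1\,\mathbb E\Big[G_e^2\log\Big(e+\frac1{s|G_e|}\Big)\Big]\le K_1\log(e+1/s).$$
Therefore $|\mathbb E_{Q_n}\mathcal Av|\le\frac12K_1\mathcal S\log(e+\sqrt d/\epsilon)$.

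For any symmetric matrix $H$,
$$\langle a(x)-a(y),H\rangle=\langle\sigma(x)-\sigma(y),H(\sigma(x)+\sigma(y))\rangle.$$
Comparing $\mathcal Av(x)$ with $\mathbb E[(\mathcal Au_h)(x+sG)]=\mathbb E\bar h(x+sG)$ thus gives
$$|\mathcal Av-\bar h|(x)\le\epsilon\big(1+K_1(L+F^2+F\|\sigma(x)\|_F)\big).$$

Write $W=W_1(Q_n,P)$, and note that $\mathbb E_{Q_n}\|\sigma\|_F\le\mathbb E_P\|\sigma\|_F+FW$. Integrating under $Q_n$ and taking the supremum over $h$, we find
$$W\le\tfrac12K_1\mathcal S\log(e+\sqrt d/\epsilon)+\epsilon\zeta+\epsilon K_1F^2W.$$
Choose $\epsilon=\min(\mathcal S,1)/(2\zeta)$, or let $\epsilon\to0$ if $\mathcal S=0$. The last two terms are then at most $\mathcal S/2$ and $W/2$, and the result follows. ∎
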